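# The Tractable Lagrangian Bound for Mixed Logit Assortment Optimization Has No Compact, Exact, Revenue-Independent Second-Order Cone Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunnumkal (2014) gives a tractable Lagrangian upper bound for assortment optimization under a mixture of multinomial logit models. We ask whether this bound can be written exactly as a compact convex program in which the revenues appear only in the objective. For every vector of $N$ positive preference weights, we show that such a program for one customer segment needs at least $2^{N-1}/N^3$ three-dimensional second-order cones, however many linear constraints it has, while $N2^{N-1}$ cones suffice. The lower bound stays exponential if we allow exponential cones, power cones and semidefinite constraints of order up to $(1/2-\eta)N$, for fixed $\eta>0$. We also study the square root polymatroid that supplies cutting planes for this problem. It has an exact semidefinite description of size $O(n^2)$ in dimension $n$, but for explicit weights every exact linear description has size $\Omega(2^{n/2}/n)$. This gives polytopes, with irrational vertices, whose linear and semidefinite extension complexities are exponentially far apart.

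Upper bounds on the optimal expected revenue are the main tool for certifying assortments under a mixture of multinomial logit models. Two kinds of bounds have been developed.

Bounds of the first kind come from decomposition. Feldman and Topaloglu (2015) let each customer segment have its own assortment and penalize disagreements through Lagrange multipliers. Their segment problems are NP-hard. Kunnumkal (2014) drops the integrality requirement in these problems, after which they can be solved in polynomial time; see Kunnumkal and Martínez-de-Albéniz (2019). He proves that the resulting bound $Z^{LR-C}$ dominates the earlier tractable bounds, and computes it by subgradient search.

Bounds of the second kind come from explicit convex programs that can be handed to a solver. Bront, Méndez-Díaz and Vulcano (2009) use linear constraints and Şen, Atamtürk and Kaminsky (2018) add second-order cones. Atamtürk and Gómez (2020) and Mehmanchi, Gómez and Prokopyev (2019) add polymatroid inequalities, and He, Liu and Tawarmalani (2023) develop a hierarchy of relaxations. He et al. (2023) point out that the convex hull for a single segment with binary decisions has no tractable description unless P = NP.

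That obstacle disappears when the decisions are continuous. The convex hull is then second-order cone representable, we can optimize over it in polynomial time, and it yields exactly $Z^{LR-C}$. So one would hope that the two lines of work meet in a compact conic formulation of $Z^{LR-C}$. We show that this is impossible with cones of small order, as long as the constraints do not depend on the revenues. The formulations of Bront et al. (2009) and Şen et al. (2018) have this independence property.

Our proof starts from the correspondence between formulations and factorizations due to Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013). It borrows the idea of localizing at a generic point from Scheiderer (2018). The closest results on small cones are those of Fawzi (2019), Averkov (2019) and Saunderson (2020), who show that certain sets have no representation of any size. Our sets do have representations, and we determine the number of cones that they need up to a polynomial factor. In this respect the result is a conic counterpart of the theorem of Rothvoss (2017) that the matching polytope is tractable but has no compact linear formulation.

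Our contributions are the following. 1) For every positive weight vector, exact revenue-independent formulations of the segment problem need $2^N/\mathrm{poly}(N)$ constraints of any fixed order. Enumerating all edges of the cube is therefore essentially optimal. 2) The same bound holds for any program with the expected revenue objective that merely reproduces the value $Z^{LR-C}$ for all revenues and arrival rates, in a model with weights in $\{0,1\}$. 3) We give a quadratic problem that has an exact formulation with one semidefinite constraint of order $n+2$, and another with $2^n$ second-order cones, but needs exponentially many constraints of order $(1/2-\eta)n$. 4) We show that the square root polymatroid has a compact semidefinite description and, for explicit weights, no compact linear one.

The last result answers, for polytopes with real coordinates, the question of Fawzi, Gouveia, Parrilo, Robinson and Thomas (2015) whether the two extension complexities can be exponentially far apart. The largest earlier gap for polytopes that we know of is polynomial; see Fawzi, Saunderson and Parrilo (2016). All of our lower bounds concern exact formulations and do not preclude compact approximations.

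Section 1 states the problem and Section 2 defines the formulations that we allow. Section 3 develops the lower bound technique and Section 4 applies it to the Lagrangian bound. Section 5 compares linear, second-order cone and semidefinite formulations.

## 1 PROBLEM FORMULATION

Product $j$ has revenue $p_j>0$. Segment $l$ has arrival rate $\alpha^l>0$ and preference weights $v^l_j\ge 0$. For a weight vector $v$ and $x\in[0,1]^N$, let

$$D(x)=1+v\cdot x,\qquad z_j(x)=v_jx_j/D(x),$$

and write $z^l(x)$ when $v=v^l$. The assortment problem maximizes $\sum_l\alpha^l\,p\cdot z^l(x)$ over binary $x$. The bound of Kunnumkal (2014) is

$$Z^{LR-C}=\inf_{\lambda}\Big\{\sum_l\max_{x\in[0,1]^N}\big[\alpha^l\,p\cdot z^l(x)-\lambda^l\cdot x\big]+\max_{x\in\{0,1\}^N}\sum_l\lambda^l\cdot x\Big\}.$$

Requiring binary decisions in every maximization gives the bound $Z^{LR}$ of Feldman and Topaloglu (2015). Up to scaling, each segment solves

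$$\Phi(p,\lambda)=\max_{x\in[0,1]^N}\ p\cdot z(x)-\lambda\cdot x. \tag{1}$$

This is a linear optimization problem over the compact set

$$H(v)=\mathrm{conv}\{(x,z(x))\mid x\in[0,1]^N\}.$$

**Lemma 1** *We have $Z^{LR-C}=\max\{\sum_l\alpha^l\,p\cdot z^l\mid (x,z^l)\in H(v^l)\ \forall l\}$.*

**Proof.** The expression inside the infimum is the maximum of $\sum_l[\alpha^lp\cdot z^l+\lambda^l\cdot(x-x^l)]$ over $(x^l,z^l)\in H(v^l)$ and $x\in[0,1]^N$. This domain is convex and compact, so the minimax theorem lets us exchange the infimum and the maximum. The infimum over $\lambda$ then forces $x^l=x$ for all $l$. $\square$

The same argument describes $Z^{LR}$, with the convex hulls taken over binary $x$.

## 2 CONVEX FORMULATIONS

A *constraint of order $k$* on a vector $u$ has one of two forms:

(a) $A(u)\in C$, where $A$ is an affine map into $\mathbb R^k$ and $C$ is a definable convex set;

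(b) $A(u)\succeq0$, where $A$ is an affine map into the symmetric $k\times k$ matrices.

Here *definable* means first-order definable, with real parameters, in the ordered real field with the exponential function. Semialgebraic sets, exponential cones and power cones are definable. We use three facts from Wilkie (1996) and van den Dries (1998). A definable subset of the line is a finite union of points and intervals. A definable function of one variable is twice continuously differentiable outside a finite set. A definable family of nonempty sets has a definable selection.

A convex set $Q$ has *type $(m,k)$* if it is described by $m$ constraints of order $k$ and finitely many linear inequalities. We put no limit on the number of variables, the number of linear inequalities or the real coefficients. A three-dimensional second-order cone is a constraint of form (b) with $k=2$. A second-order cone of dimension $d\ge3$ can be written using $d-2$ three-dimensional ones.

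Suppose that $x$ and $z$ are among the coordinates of $u$. We call $Q$ an *exact formulation of problem (1)* if, for all positive vectors $p$ and $\lambda$, the maximum of $p\cdot z-\lambda\cdot x$ over $Q$ is attained and equals $\Phi(p,\lambda)$. The set $Q$ may depend on $v$ in any way. Every set that projects onto $H(v)$ is an exact formulation.

The following construction is of the kind used for bilinear constraints by Dey, Santana and Wang (2019).

**Proposition 2** *The set $H(v)$ is the projection of a set described by $N2^{N-1}$ three-dimensional second-order cones and linear inequalities.*

**Proof.** The map $x\mapsto(x,z(x))$ is affine on each slice $\{x\in[0,1]^N\mid D(x)=t\}$, and the vertices of a slice lie on edges of the cube. So $H(v)$ is the convex hull of the images of the $N2^{N-1}$ edges. If $D$ is constant on an edge, the image is a line segment. Otherwise $(x,z(x))$ is an affine function of $(D,1/D)$ along the edge. The convex hull of this hyperbolic arc is described by one second-order cone and linear inequalities. The standard disjunctive formulation of the convex hull of a union of compact sets uses one homogenized copy of each description. $\square$

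We next record the decomposition of valid inequalities that underlies factorization theorems. Let $s_r(u)\ge0$ denote the linear inequalities of $Q$, and let $A_1,\dots,A_m$ be the maps in its other constraints.

**Lemma 3** *Let $Q$ have type $(m,k)$ and let $F$ be an affine function that is nonnegative on $Q$ and vanishes at some $u^*\in Q$. Then, on $Q$,*

$$F=\sum_r\gamma_rs_r+\sum_{i=1}^m\varphi_i,\qquad \gamma_r\ge0. \tag{2}$$

*For a constraint of form (a), $\varphi_i$ is an affine function of $A_i(u)$ that is nonnegative on $Q$. For a constraint of form (b), $\varphi_i(u)=\sum_{r=1}^k\|A_i(u)^{1/2}a_r\|^2$ for some $a_1,\dots,a_k\in\mathbb R^k$.*

**Proof.** Write every constraint as $A_i(u)\in C_i$, and take $\bar u$ in the relative interior of $Q$. Replace $C_i$ by its face that contains $A_i(\bar u)$ in its relative interior. This face contains $A_i(Q)$, so $Q$ does not change.

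The point $\bar u$ now satisfies the relative interior conditions of the sum and chain rules for normal cones; see Theorems 23.8 and 23.9 in Rockafellar (1970). Applying these rules at the minimizer $u^*$ gives (2) with $\varphi_i(u)=\langle b_i,A_i(u)-A_i(u^*)\rangle$, where $\langle b_i,X-A_i(u^*)\rangle\ge0$ for all $X\in C_i$.

For form (b), $C_i$ is the cone of positive semidefinite matrices with range in some subspace. Hence $\langle b_i,A_i(u^*)\rangle=0$, and the compression of $b_i$ to this subspace is positive semidefinite. Writing the compression as $\sum_ra_ra_r^\top$ completes the proof. $\square$

## 3 A LOWER BOUND ON THE NUMBER OF NONLINEAR CONSTRAINTS

For $T\subseteq\{1,\dots,n\}$ and $\epsilon>0$, let $c_j=\epsilon^j$ for $j\in T$ and $c_j=0$ otherwise. For $\xi\in\mathbb R$ and $x\in[0,1]^n$, define

$$f_{T,\epsilon}(\xi,x)=\xi^2+\sum_i(1-x_i)\Big(2c_i\xi+c_i^2+2c_i\sum_{j>i}c_j\Big). \tag{3}$$

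This function is affine in $x$ for fixed $\xi$. It is nonnegative because

$$f_{T,\epsilon}(\xi,x)=\Big(\xi+\sum_ic_i(1-x_i)\Big)^2+\sum_ic_i^2x_i(1-x_i)+2\sum_{i<j}c_ic_j(1-x_i)x_j. \tag{4}$$

Let $1_S$ be the indicator vector of $S$. We have $f_{T,\epsilon}(\xi,1_T)=\xi^2$. If $T\not\subseteq S$, let $j(S)=\min(T\setminus S)$ and $\xi_S=-\sum_{i\in T\setminus S}\epsilon^i$. As $\epsilon\to0$, equation (4) gives

$$\xi_S=-\epsilon^{j(S)}(1+O(\epsilon)),\qquad f_{T,\epsilon}(\xi_S,1_S)=O(\epsilon^{2j(S)+1}). \tag{5}$$

So these parabolas nearly vanish at points of many different orders of magnitude. Some constraint has to supply the curvature of the parabola for $S=T$. On every other parabola, that constraint must either follow the minimizer or supply no curvature in the limit. A constraint of order $k$ can follow only $k$ orders of magnitude, and this limits the number of sets $T$ that it can serve. Let

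$$K(n,k)=k\sum_{r=0}^k\binom nr .$$

**Lemma 4** *Let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$, let $I$ be a nonempty open interval and let $\rho$ be a smooth positive function on $I$. Let $Q$ have type $(m,k)$, and let $u(\cdot,S):I\to Q$ be definable for each $S\in\mathcal S$. Suppose that, for every $\tau\in I$, every $T\in\mathcal S$ and all sufficiently small $\epsilon>0$, there is an affine function $F$, nonnegative on $Q$, with*

$$F(u(t,S))=\rho(t)\,f_{T,\epsilon}(t-\tau,1_S)\qquad\forall t\in I,\ S\in\mathcal S. \tag{6}$$

*Then $m\ge|\mathcal S|/K(n,k)$.*

**Proof.** *Step 1: a generic point.* By definability, we can choose $\tau$ and $\delta>0$ so that the following hold on $[\tau-\delta,\tau+\delta]\subset I$ for every $S\in\mathcal S$. The function $u(t,S)$ is twice continuously differentiable, and so is $A_i(u(t,S))^{1/2}$ for each constraint of form (b). Each slack $s_r(u(t,S))$ is either identically zero or everywhere positive.

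We write $t=\tau+\xi$, regard all functions as defined on $[-\delta,\delta]\times\mathcal S$, and use primes for derivatives in $\xi$. With constraint $i$ we associate the linear space

$$\mathcal G_i=\{(a\cdot A_i(u))'\mid a\in\mathbb R^k\}\ \text{ for form (a)},\qquad \mathcal G_i=\{A_i(u)^{1/2}a\mid a\in\mathbb R^k\}\ \text{ for form (b)}.$$

Its elements are continuously differentiable scalar or vector functions. It has dimension at most $k$ and does not depend on $T$ or $\epsilon$.

*Step 2: a constraint that supplies curvature.* Fix $T\in\mathcal S$. We claim that there are an index $i$, a sequence $\epsilon\to0$ and functions $g_\epsilon\in\mathcal G_i$, converging in the $C^1$ norm to some $g\in\mathcal G_i$, such that

$$g'(0,T)\ne0,\qquad g_\epsilon(\xi_S,S)=O(\epsilon^{j(S)+1/2})\quad\text{for all }S\in\mathcal S\text{ with }T\not\subseteq S. \tag{7}$$

The function $F$ in (6) vanishes at $u(\tau,T)$, so Lemma 3 applies. Along the curves $u(\cdot,S)$, every term of (2) lies between zero and $\rho f_{T,\epsilon}$. In particular, the terms are bounded uniformly in $\epsilon$, and they all vanish at $(0,T)$.

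For form (a), $\varphi_i$ lies in a fixed finite-dimensional space of $C^2$ functions. For form (b), $\varphi_i$ is a sum of squared norms of $k$ uniformly bounded elements of $\mathcal G_i$, which are $C^2$ functions. All norms on a finite-dimensional space are equivalent. So we can choose a sequence $\epsilon\to0$ along which all of these functions converge in the $C^2$ norm.

By Step 1, each term $\gamma_rs_r$ vanishes on the whole curve $u(\cdot,T)$. Differentiating (6) twice therefore gives $\sum_i\varphi_i''(0,T)=2\rho(\tau)$. Choose $i$ for which $\varphi_i''(0,T)$ has a positive limit.

If constraint $i$ has form (a), let $g_\epsilon=\varphi_i'$. The first part of (7) holds. Let $M$ bound $|\varphi_i''|$ along the sequence and let $\sigma=\epsilon^{j(S)+1/2}$. For small $\epsilon$,

$$0\le\varphi_i(\xi_S\pm\sigma,S)\le\varphi_i(\xi_S,S)\pm\sigma\varphi_i'(\xi_S,S)+M\sigma^2/2 .$$

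By (5), $\varphi_i(\xi_S,S)=O(\sigma^2)$. Hence $\varphi_i'(\xi_S,S)=O(\sigma)$, which is the second part of (7).

If constraint $i$ has form (b), write $\varphi_i=\sum_r\|g_{\epsilon,r}\|^2$. Each $g_{\epsilon,r}$ vanishes at $(0,T)$, so $\varphi_i''(0,T)=2\sum_r\|g_{\epsilon,r}'(0,T)\|^2$. Let $g_\epsilon=g_{\epsilon,r}$ for an index $r$ whose summand has a positive limit. The second part of (7) follows from $\|g_\epsilon\|^2\le\rho f_{T,\epsilon}$ and (5). This proves the claim.

*Step 3: at most $k$ orders of magnitude.* Define

$$h_T(S)=g'(0,S),\qquad J_T=\{j(S)\mid S\in\mathcal S,\ T\not\subseteq S,\ h_T(S)\ne0\}\subseteq T.$$

For $T\not\subseteq S$, (5) and (7) give

$$g_\epsilon(0,S)=g_\epsilon(\xi_S,S)+\int_{\xi_S}^0g_\epsilon'(\xi,S)\,d\xi=\epsilon^{j(S)}\big(h_T(S)+o(1)\big). \tag{8}$$

Suppose that $|J_T|>k$. Choose $S_0,\dots,S_k$ with $j(S_0)<\dots<j(S_k)$ and $h_T(S_r)\neq0$. The $k+1$ linear functionals $\tilde g\mapsto h_T(S_r)\cdot\tilde g(0,S_r)$ are linearly dependent on $\mathcal G_i$. So there are constants $\beta_r$, not all zero and independent of $\epsilon$, with

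$$\sum_r\beta_r\,h_T(S_r)\cdot g_\epsilon(0,S_r)=0 .$$

Take the smallest $r$ with $\beta_r\ne0$, divide by $\epsilon^{j(S_r)}$ and let $\epsilon\to0$. By (8) we get $\beta_r\|h_T(S_r)\|^2=0$, a contradiction. Thus $|J_T|\le k$.

*Step 4: counting.* Label each $T\in\mathcal S$ with its pair $(i,J_T)$. There are at most $m\sum_{r\le k}\binom nr$ labels. Suppose that $T$ and $S$ have the same label $(i,J)$ and $T\not\subseteq S$. Since $J\subseteq S$, we have $\min(T\setminus S)\notin J$. The definition of $J_T$ then gives $h_T(S)=0$.

It follows that the functions $h_T$ with a common label are linearly independent. Indeed, given a nontrivial dependence, take an inclusionwise minimal set $S$ with a nonzero coefficient. Evaluating at $S$ leaves only a nonzero multiple of $h_S(S)\neq0$. These functions lie in a linear image of $\mathcal G_i$, so at most $k$ sets share a label. Hence $|\mathcal S|\le mK(n,k)$. $\square$

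## 4 FORMULATIONS OF THE LAGRANGIAN BOUND

Let $N\ge2$, let $v$ be positive, and index the products so that $v_N$ is the largest weight. Let $E$ be the set of vectors $x$ with $x_1,\dots,x_{N-1}\in\{0,1\}$ and $0<x_N<1$.

We first translate quadratic functions into instances of problem (1). Consider

$$f(x)=(D(x)-\tau)^2+D(x)\,a(x)+b(x), \tag{9}$$

where $\tau>0$ and $a,b$ are affine. Since $1/D(x)=1-\sum_jz_j(x)$ and $x_j/D(x)=z_j(x)/v_j$, we can write

$$f(x)/D(x)=\beta+\lambda\cdot x-p\cdot z(x). \tag{10}$$

When $a=b=0$, we get $\lambda=v$ and $p_j=\tau^2$ for all $j$. So $p$ and $\lambda$ are positive whenever the coefficients of $a$ and $b$ are small enough. If the minimum of $f$ over the cube is zero, then $\beta=\Phi(p,\lambda)$ and the zeros of $f$ are the optimal solutions to problem (1).

**Lemma 5** *Let $Q$ have type $(m,k)$. Suppose that (i) $p\cdot z-\lambda\cdot x\le\Phi(p,\lambda)$ on $Q$ for all positive $p,\lambda$, and (ii) the projection of $Q$ contains $(x,z(x))$ for all $x\in E$. Then*

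$$m\ \ge\ \frac{2^{N-1}}{N\,K(N-1,k)}. \tag{11}$$

**Proof.** For $S\subseteq\{1,\dots,N-1\}$, the values of $D(1_S,x_N)$ with $0<x_N<1$ form an open interval of length $v_N$. All $2^{N-1}$ of these intervals lie in $(1,1+Nv_N)$. By averaging, some nonempty open interval $I$ is contained in at least $2^{N-1}/N$ of them. Let $\mathcal S$ be the corresponding family.

For $t\in I$ and $S\in\mathcal S$, let $x(t,S)=(1_S,x_N)\in E$ be the point with $D=t$. By (ii), there is a definable selection $u(t,S)\in Q$ that projects to $(x(t,S),z(x(t,S)))$.

Fix $\tau\in I$ and $T\in\mathcal S$. By (3), the function $f_{T,\epsilon}(D(x)-\tau,x_1,\dots,x_{N-1})$ has the form (9), and the coefficients of $a$ and $b$ are $O(\epsilon)$. It is nonnegative on the cube and vanishes at $x(\tau,T)$. For small $\epsilon$, (i) shows that the affine function $F=\beta+\lambda\cdot x-p\cdot z$ from (10) is nonnegative on $Q$. It satisfies (6) with $\rho(t)=1/t$, so Lemma 4 gives (11). $\square$

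**Theorem 6** *For every positive $v\in\mathbb R^N$ with $N\geq2$, every exact formulation of problem (1) of type $(m,k)$ satisfies (11). In particular, the smallest number of three-dimensional second-order cones in an exact second-order cone formulation lies between $2^{N-1}/N^3$ and $N2^{N-1}$. If $\eta>0$ and $k\le(1/2-\eta)(N-1)$, then $m\ge e^{2\eta^2(N-1)}/N^2$.*

**Proof.** Condition (i) of Lemma 5 holds by definition. To verify (ii), fix $\hat x=(1_S,\hat x_N)\in E$. For small $\epsilon>0$, the function

$$(D(x)-D(\hat x))^2+\epsilon\sum_{j\in S}(1-x_j)+\epsilon\sum_{j\notin S,\ j<N}x_j$$

has the form (9), is nonnegative on the cube and vanishes only at $\hat x$. So there are positive $\hat p,\hat\lambda$ for which $\hat x$ is the unique optimal solution to problem (1). By Danskin's theorem, $\Phi$ is differentiable at $(\hat p,\hat\lambda)$ with gradient $(z(\hat x),-\hat x)$.

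Let $(\tilde x,\tilde z)$ be the projection of a maximizer over $Q$ for these parameters. The function $\Phi(p,\lambda)-p\cdot\tilde z+\lambda\cdot\tilde x$ is nonnegative on the open positive orthant and vanishes at $(\hat p,\hat\lambda)$. Its gradient vanishes there, so $(\tilde x,\tilde z)=(\hat x,z(\hat x))$. This proves (ii) and hence (11).

The second claim follows from Proposition 2 and $K(N-1,2)=N^2-N+2\le N^2$. The third follows from the Hoeffding bound $\sum_{r\le k}\binom{N-1}r\le2^{N-1}e^{-2\eta^2(N-1)}$. $\square$

A program that computes $Z^{LR-C}$ need not treat the segments separately or contain the variables $x$. We now show that this freedom does not help. Let $Q$ have a coordinate $z_j^l$ for each pair with $v_j^l>0$. We say that $Q$ *computes* $Z^{LR-C}$ if, for all positive $p$ and $\al pha$, the maximum of $\sum_l\sum_j\alpha^lp_jz_j^l$ over $Q$ is attained and equals $Z^{LR-C}$.

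Consider the following model with products $1,\dots,N,1',\dots,N'$ and segments $0,1,\dots,N$. Segment $0$ has weight one for products $1,\dots,N$. Segment $j\ge1$ has weight one for products $j$ and $j'$. All other weights are zero.

**Theorem 7** *For $N\geq 2$, every set of type $(m,k)$ that computes $Z^{LR-C}$ for this model satisfies (11).*

**Proof.** Suppose that $p_{j'}>2p_j$ for all $j$. The revenue from segment $j$ is increasing in $x_{j'}$. At $x_{j'}=1$ it equals $p_j+(p_{j'}-2p_j)/(2+x_j)$, which is convex in $x_j$. So, given $x_j$, the best point for this segment in Lemma 1 mixes the assortments $\{j'\}$ and $\{j',j\}$. It has

$$z^j_{j'}=1/2-x_j/6,\qquad z^j_j=x_j/3. \tag{12}$$

Letting $\Phi$ refer to segment $0$, we obtain

$$Z^{LR-C}=\sum_{j=1}^N\alpha^jp_{j'}/2+\alpha^0\Phi(p,\lambda),\qquad\lambda_j=\frac{\alpha^j(p_{j'}-2p_j)}{6\alpha^0}. \tag{13}$$

Every positive pair $(p,\lambda)$ arises in this way, for instance from $\alpha^l=1$ and $p_{j'}=2p_j+6\lambda_j$.

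Let $Q$ compute $Z^{LR-C}$, and form $Q'$ by adding the variables $x_1,\dots,x_N$ and the equations (12). Then $Q'$ has type $(m,k)$. On $Q'$ the objective equals $\sum_j\alpha^jp_{j'}/2+\alpha^0(p\cdot z^0-\lambda\cdot x)$. By (13), $Q'$ satisfies condition (i) of Lemma 5 with $z=z^0$.

For condition (ii), fix $\hat x\in E$ and choose revenues and arrival rates that produce the pair $(\hat p,\hat\lambda)$ from the proof of Theorem 6. By (13), $Z^{LR-C}$ is differentiable at these parameters. Define $\hat z$ by $\hat z^0=z(\hat x)$ and by (12) at $\hat x$, and let $\tilde z$ be a maximizer over $Q$.

The objective values of $\hat z$ and $\tilde z$ are at most $Z^{LR-C}$ for all nearby parameters, with equality at the chosen ones. So their gradients with respect to the parameters agree. The derivative with respect to $p_{j'}$ gives $\tilde z^j_{j'}=\hat z^j_{j'}$. The derivative with respect to $\alpha^j$ then gives $\tilde z_j^j=\hat z_j^j$. Finally, the derivative with respect to $p_j$ gives $\tilde z^0_j=\hat z^0_j$. Thus $\tilde z=\hat z$, and the projection of $Q'$ contains $(\hat x,z(\hat x))$. Lemma 5 completes the proof. $\square$

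In this model, $Z^{LR}$ is computed by a linear program of polynomial size. Once we fix how many of a segment's products are offered, its purchase probabilities are linear in $x$ and the corresponding slice of the cube has binary vertices. The binary hull for each segment is therefore the convex hull of at most $N+1$ polytopes with $O(N)$ constraints each. So the step that makes the Lagrangian bound tractable in general turns a compact linear program into a problem that needs exponentially many small cones.

Exactness matters in both theorems. Each interval of the grid of Feldman and Topaloglu (2015) gives a continuous knapsack polytope that does not depend on the revenues. Their approximation of $Z^{LR-C}$ is thus a linear program whose size is polynomial in the numbers of products, segments and grid points.

## 5 COMPARISON OF LINEAR, SECOND-ORDER CONE AND SEMIDEFINITE FORMULATIONS

### 5.1 THE ORDER OF THE SEMIDEFINITE CONSTRAINTS

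Lemma 4 gives exponential bounds until $k$ approaches $n/2$. The next result shows that this range is best possible up to a factor of about two. Consider the problem

$$\min_{\xi\in\mathbb R,\ x\in[0,1]^n}\ \kappa\xi^2+(c_0+c\cdot x)\xi+a\cdot x,\qquad\kappa>0. \tag{14}$$

An exact formulation has coordinates standing for $\xi^2,\xi,\xi x$ and $x$, and attains the optimal value of (14) for all $(\kappa,c_0,c,a)$ with $\kappa>0$. Dey and Khajavirad (2025) give second-order cone formulations, of exponential size in general, for related sparse quadratic programs. The relaxation below is the usual one with McCormick inequalities, which Burer and Natarajan (2025) study for submodular quadratics.

**Proposition 8** *Problem (14) has an exact formulation with $2^n$ three-dimensional second-order cones. It has another with one semidefinite constraint of order $n+2$ and $O(n^2)$ linear inequalities. Every exact formulation of type $(m,k)$ has $m\ge2^n/K(n,k)$.*

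**Proof.** The objective is affine in $x$, so the disjunctive formulation over the $2^n$ parabolas with binary $x$ is exact.

For the second formulation, introduce a variable for each monomial of degree at most two in $(\xi,x)$. Let $\mathcal L(f)$ denote the resulting linearization of a quadratic $f$, with $\mathcal L(1)=1$. We require $\mathcal L(g^2)\ge0$ for all affine $g$, which is one semidefinite constraint of order $n+2$. We also require $\mathcal L$ to be nonnegative on all products of two factors from $\{x_j,1-x_j\mid\forall j\}$.

These conditions are invariant under replacing $x_j$ by $1-x_j$, so we may assume that $c\ge0$. Scale the objective so that $\kappa=1$. The objective minus its optimal value is then

$$(\xi+(c_0+c\cdot x)/2)^2+q(x),$$

where $q$ is nonnegative on the cube and $q+(c\cdot x)^2/4$ is affine. Let $U$ be uniform on $[0,1]$ and let $X_j$ be the indicator of $U\le\mathcal L(x_j)$. Then $\mathbb E X_j=\mathcal L(x_j)$ and

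$$\mathcal L(x_ix_j)\le\min\{\mathcal L(x_i),\mathcal L(x_j)\}=\mathbb E X_iX_j .$$

Hence $\mathcal L(q)\ge\mathbb E\,q(X)\ge0$, and the relaxation is exact.

For the lower bound, each point $(t,1_S)$ is the unique minimizer of $(\xi-t)^2+\sum_{j\in S}(1-x_j)+\sum_{j\notin S}x_j$. The gradient argument in the proof of Theorem 6 shows that every exact formulation contains a lift of this point. Up to a constant, $f_{T,\epsilon}(\xi-\tau,x)$ is an objective of the form (14). So Lemma 4 applies with $\rho=1$ and with $\mathcal S$ consisting of all $2^n$ subsets. $\square$

### 5.2 POLYMATROID INEQUALITIES

We finally consider inequalities that do depend on the revenues. Fix a segment and scale the revenues so that the largest is one. The lost revenue $\ell=1-p\cdot z(x)$ satisfies

$$\ell\,D(x)=1+w\cdot x,\qquad w_j=(1-p_j)v_j\geq 0 .$$

Let $n$ be the number of products with $w_j>0$. Write $w(S)=\sum_{j\in S}w_j$, and define the polytope

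$$P(w)=\big\{\pi\in\mathbb R^n_+\ \big|\ \pi(S)\le\sqrt{1+w(S)}-1\ \ \forall S\subseteq\{1,\dots,n\}\big\}.$$

For each $\pi\in P(w)$, the inequality $\sqrt{\ell D}\ge1+\pi\cdot x$ is valid for $H(v)$. These are the polymatroid inequalities of Atamtürk and Narayanan (2008), which Atamtürk and Gómez (2020) apply to assortment problems.

The set function defining $P(w)$ is nondecreasing and submodular. By Edmonds (1970), the maximum of $\pi(S)$ over $P(w)$ is therefore $\sqrt{1+w(S)}-1$. Moreover, every vertex comes from an ordered subset $(j_1,\dots,j_r)$. It is zero outside this subset and satisfies

$$1+\pi_{j_1}+\dots+\pi_{j_s}=\sqrt{1+w_{j_1}+\dots+w_{j_s}}\qquad\forall s\le r. \tag{15}$$

The lower bound below counts Galois conjugates. This method comes from the study of polynomials with algebraic coefficients; see Heintz and Sieveking (1980). Fiorini, Rothvoss and Tiwary (2012) use transcendence degree in a similar way for polygons.

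**Theorem 9** *For every $w\in\mathbb R^n_+$, the polytope $P(w)$ is the projection onto $\pi$ of the system*

$$\begin{pmatrix}1&\pi^\top\\ \pi&\Lambda\end{pmatrix}\succeq0,\qquad y_{ij}+y_{ji}\ge2\Lambda_{ij}\ \ \forall i,j,\qquad 2\pi_i+\sum_jy_{ij}\le w_i\ \ \forall i,\qquad\pi,y\ge0. \tag{16}$$

*If $w_j=2^{j-1}$ for all $j$, then every linear extended formulation of $P(w)$, with arbitrary real coefficients, has $\Omega(2^{n/2}/n)$ inequalities.*

**Proof.** If (16) holds, then for every $S$,

$$\pi(S)^2\le\sum_{i,j\in S}\Lambda_{ij}\le\sum_{i,j\in S}y_{ij}\le w(S)-2\pi(S).$$

So $(1+\pi(S))^2\le1+w(S)$ and $\pi\in P(w)$.

Conversely, let $\pi$ be a vertex of $P(w)$. Set $\Lambda=\pi\pi^\top$ and $y_{ii}=\pi_i^2$. Set $y_{ij}=2\pi_i\pi_j$ if $j$ precedes $i$ in the ordered subset, and let all other entries of $y$ be zero. For $i=j_s$, equation (15) gives

$$2\pi_i+\sum_jy_{ij}=(1+\pi_{j_1}+\dots+\pi_{j_s})^2-(1+\pi_{j_1}+\dots+\pi_{j_{s-1}})^2=w_i .$$

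For $i$ outside the subset, the left side is zero. So (16) holds at every vertex, and convexity proves the first claim.

Now let $w_j=2^{j-1}$, and suppose that

$$P(w)=\{Cu+e\mid u\in\mathbb R^d,\ Au\le b\},$$

where $A$ has $m$ rows and any equations have been eliminated. Since $P(w)$ is bounded, $C$ vanishes on the kernel of $A$. We may therefore assume that $A$ has full column rank, so that $n\le d\le m$. Let $\theta$ be the vector of all entries of $A,b,C$ and $e$. It has $M\le2m(m+1)$ coordinates.

For each prime $q\le2^n$, there is a set $S$ with $1+w(S)=q$. The maximum of $1+\pi(S)$ over $P(w)$ is $\sqrt q$, and it is attained at a basic solution $u=A_B^{-1}b_B$. By Cramer's rule, there are integer polynomials $\Gamma_q$ and $\Delta_q$ in $M$ variables, of degree at most $m+1$, with

$$\Gamma_q(\theta)=\sqrt q\,\Delta_q(\theta),\qquad\Delta_q(\theta)\ne0.$$

Let $V\subseteq\mathbb C^M$ be the common zero set of the polynomials $\Gamma_q^2-q\Delta_q^2$. The common zero set of any number of polynomials of degree at most $\delta$ in $M$ variables has at most $\delta^M$ irreducible components. This is a form of the Bézout inequality; see Heintz and Schnorr (1980) and Heintz (1983). Thus $V$ has at most $(2m+2)^M$ components.

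Let $R$ be the number of primes up to $2^n$. Their square roots generate a field of degree $2^R$ over $\mathbb Q$. So, for each choice of signs $\sigma_q\in\{-1,1\}$, some field automorphism of $\mathbb C$ sends every $\sqrt q$ to $\sigma_q\sqrt q$. It sends $\theta$ to a point $\theta^\sigma\in V$ with

$$\Gamma_q(\theta^\sigma)=\sigma_q\sqrt q\,\Delta_q(\theta^\sigma)\ne0\qquad\forall q .$$

On an irreducible component of $V$, for each $q$, one of the two factors $\Gamma_q\pm\sqrt q\,\Delta_q$ vanishes identically. Hence no component contains two points $\theta^\sigma$ with different sign vectors, and

$$2^R\le(2m+2)^{2m(m+1)}.$$

Chebyshev's estimate gives $R=\Omega(2^n/n)$. Taking logarithms yields $m=\Omega(2^{n/2}/n)$. $\square$

The weights $w_j=2^{j-1}$ arise when $n$ products have revenue $1/2$ and preference weights $2^j$, and one further product has revenue one. For these weights, system (16) has integer data and the vertices of $P(w)$ are algebraic. Theorem 9 does not settle the corresponding question for polytopes with rational vertices.

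Two questions about the Lagrangian bound remain open. The first is whether $H(v)$ has a compact description when semidefinite constraints of unrestricted order are allowed. The second is whether there is a compact exact second-order cone formulation whose constraints may depend on the revenues.
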